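# Strongly Monotone and Quasimonotone Variational Inequalities in Arbitrary Norms. Dimension-Free Complexity Is Finite but Not Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of an operator $T$, bounded by $L$, that are needed to come within distance $\varepsilon$ of a Minty solution of a variational inequality. The constraints set is any closed convex set of diameter at most $2$ in any Banach space. For operators that are strongly quasimonotone with a modulus $\omega$, this number is bounded independently of the space, for all $L$ and $\varepsilon$, if and only if $\limsup_{t\to0}\omega(t)/t^3=\infty$. The method does not use the norm, and our bound on its length is not explicit. For $\omega(t)=t^2$, strongly convex minimization needs at most $\lceil 8L^3/\varepsilon^4\rceil$ evaluations in every norm. In contrast, for large $L$, continuous strongly monotone operators on suitable finite-dimensional spaces require at least $2^{L^{1/3}/6}$ evaluations at accuracy $1/4$, even for randomized methods. The upper bound is then applied to strongly quasimonotone equilibrium problems with Lipschitz, semistrictly quasiconvex bifunctions.

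*Keywords:* $\varphi$-quasimonotonicity, strong monotonicity, Minty solutions, equilibrium problems, oracle complexity, weak compactness, Ramsey's theorem.

*Mathematics Subject Classification:* 49J40, 47H05, 90C33, 90C60, 46B20.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$ and let $T:K\to X^*$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. The operator $T$ is *$\omega$-strongly quasimonotone* if, for all $x,y\in K$,

$$\langle Tx,y-x\rangle>0\ \Longrightarrow\ \langle Ty,y-x\rangle\ge\omega(\|x-y\|).\tag{1}$$

This is the $\varphi$-strong quasimonotonicity of Ait Mansour, Elakri and Laghdir [1] with $\varphi(x,y)=\omega(\|x-y\|)$. It holds in particular when $T$ is *$\omega$-strongly monotone*, that is,

$$\langle Tx-Ty,x-y\rangle\ge\omega(\|x-y\|).\tag{2}$$

The set of Minty solutions is the closed convex set

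$$M(T,K)=\{x\in K:\ \langle Ty,x-y\rangle\le0\ \ \forall y\in K\}.$$

If $T$ is continuous, or merely upper sign continuous, its points solve the variational inequality $\langle Tx,y-x\rangle\ge0$ for all $y\in K$.

The paper [1] works in general normed spaces. It obtains global Minty solutions from compactness or from coercivity relative to a compact set, and it asks which notion of convexity corresponds to $\varphi$-quasimonotonicity. For gradients such correspondences are studied in [1, Section 3] and [5].

For operators without a potential the question has a computational side. Strongly monotone and strongly pseudomonotone problems are well understood in Hilbert spaces [12, 16]. In other norms, the dimension-free methods known to us need a uniformly convex function on $K$ [13, 15], and for online linear optimization such a function is essentially necessary [19]. In strongly convex minimization this costs nothing, since the objective is such a function. For a variational inequality it is an additional assumption. We therefore ask whether (1) or (2) alone suffices for a dimension-free method, and at what price.

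We use the following assumptions:

- $(\mathbb H_0)$ $\operatorname{diam}K\le2$ and $\|Tx\|\le L$ for all $x\in K$;
- $(\mathbb H_1)$ $T$ satisfies (1);
- $(\mathbb H_2)$ $X$ is finite-dimensional, and $T$ is continuous and satisfies (2);
- $(\mathbb H_3)$ for some $g:K\to\mathbb R$ and all $x,y\in K$, $\ g(y)\ge g(x)+\langle Tx,y-x\rangle+\frac12\|y-x\|^2$;
- $(\mathbb H_4)$ $\limsup_{t\to0^+}\omega(t)/t^3=\infty$.

A *method* knows $X,K,\omega,L,\varepsilon$. It evaluates $T$ at adaptively chosen points of $K$ and returns $\hat x\in K$. It *succeeds* if $\operatorname{dist}(\hat x,M(T,K))\le\varepsilon$. Only the evaluations are counted.

Let $\mathcal N_1(\omega,L,\varepsilon)$ be the least $N\le\infty$ such that, for every $X$ and $K$, some deterministic method with at most $N$ evaluations succeeds for all $T$ satisfying $(\mathbb H_0)$ and $(\mathbb H_1)$. Define $\mathcal N_2(\omega,L,\varepsilon)$ and $\mathcal N_3(L,\varepsilon)$ likewise, with $(\mathbb H_2)$ and $(\mathbb H_3)$ in place of $(\mathbb H_1)$. Clearly $\mathcal N_2\le\mathcal N_1$. Our results are the following.

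**(A)** Under $(\mathbb H_4)$, $\mathcal N_1(\omega,L,\varepsilon)<\infty$ for all $L$ and $\varepsilon$ (Theorem 4.3). If $(\mathbb H_4)$ fails, then $\mathcal N_2(\omega,L,\frac14)=\infty$ for some $L$ (Theorem 5.4).

**(B)** For $\omega(t)=t^2$ and all large $L$,

$$\mathcal N_3(L,\tfrac14)\le\lceil 2^{11}L^3\rceil\qquad\text{and}\qquad 2^{L^{1/3}/6}\le\mathcal N_2(\omega,L,\tfrac14)<\infty$$

(Proposition 6.1 and Theorem 5.2). The lower bounds in (A) and (B) also hold for randomized methods that succeed with probability greater than $1/2$.

Thus strong monotonicity, and even strong quasimonotonicity, removes the dimension from the complexity in every norm. The price is superpolynomial in the condition number $L$, whereas it is polynomial for minimization.

Several ideas come from earlier work.

- Section 3 uses James's criterion [11] and the spreading models of Brunel and Sucheston [6]. Ramsey's theorem is applied to a map on averages of an ordered family, as in the lower bound of [2] for private learning.
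- The exclusion of $\ell_1$ in that section is in the spirit of Ball's work on Markov cotype [4]. A related result, not used here, is that nontrivial Markov type forces superreflexivity [17].
- Our method is of the double oracle type, whose length is related to threshold patterns in [3]. It ends with an accuracy certificate in the sense of [14].
- The hard convex functions of Section 5 adapt those of [15], with the local smoothing of [10]. The operator added to them is estimated by dyadic chaining and a heavy path count [18].

## 2. Preliminaries

**Definition 2.1.** Let $\theta>0$ and $J\in\mathbb N\cup\{\infty\}$. A *$\theta$-chain of length $J$* in $K$ consists of $J$ points $z_1,z_2,\ldots$ of $K$ and of $1$-Lipschitz affine functions $\ell_j:X\to\mathbb R$, $j<J$, such that

$$\ell_j(z_i)\le0\ \text{ for } i\le j,\qquad \ell_j(z_i)\ge\theta\ \text{ for } i>j.$$

If $\operatorname{diam}K\le2$, then $|\ell_j|\le2$ on $K$.

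**Theorem 2.2** (James [11]). *A bounded closed convex subset of a Banach space that is not weakly compact contains an infinite $\theta$-chain for some $\theta>0$.*

**Theorem 2.3** (Ramsey; see [6]). *Consider countably many bounded real functions, each defined on the subsets of $\mathbb N$ of some fixed finite cardinality. There is an infinite set $S\subset\mathbb N$ such that each function has a limit as $A\subset S$ and $\min A\to\infty$.*

**Lemma 2.4** (Exponential weights [7, Theorem 2.2]). *Let $c_1,\ldots,c_n\in\mathbb R^j$ be revealed successively, each with $\max_i c_{t,i}-\min_ic_{t,i}\le B$. Let $p_t$ be the probability vector proportional to $\exp(-\lambda\sum_{s<t}c_{s,i})$, where $\lambda=B^{-1}\sqrt{8\log j/n}$. Then, for every $i$,*

$$\frac1n\sum_t\big(\langle p_t,c_t\rangle-c_{t,i}\big)\le B\sqrt{\frac{\log j}{2n}}.$$

We also use Ky Fan's KKM lemma [9], and the existence of finite $4$-regular graphs of arbitrarily large girth [8].

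## 3. Strong quasimonotonicity and chains in the constraints set

**Theorem 3.1.** *Let $K$ be convex, not necessarily closed. Assume $(\mathbb H_0)$, $(\mathbb H_1)$, $(\mathbb H_4)$, and that $\langle Ta,b-a\rangle>0$ for some $a,b\in K$. Then $K$ contains no infinite $\theta$-chain, for any $\theta>0$.*

To prove this theorem we need a lemma on functions of one variable. Let $\mathcal G$ be the group of increasing bi-Lipschitz homeomorphisms of $[0,1]$. For $\psi\in\mathcal G$ and $h\in L^\infty(0,1)$ put

$$|\psi|=\max_s|\psi(s)-s|,\qquad I_h(\psi)=\int_0^1\big(h(\psi(s))-h(s)\big)\,ds.$$

**Lemma 3.2.** *Let $h$ not be a.e. constant, and let $\omega_1$ be a modulus such that, for all $\psi\in\mathcal G$,*

$$I_h(\psi)>0\ \Longrightarrow\ I_h(\psi^{-1})\le-\omega_1(|\psi|).\tag{3}$$

*Then $\omega_1(t)=O(t^3)$ as $t\to0$.*

*Proof.* Write $I=I_h$, and let $D$ be the set of Lebesgue points of $h$. For $s<t$ in $D$, let $\psi_d$ be the identity outside $[s,t]$ and piecewise affine on $[s,t]$, with a single node $s+d\mapsto t-d$. As $d\to0$ we have $|\psi_d|\to t-s$ and

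$$I(\psi_d)\to P(s,t):=(t-s)h(t)-\int_s^th,\qquad I(\psi_d^{-1})\to Q(s,t):=(t-s)h(s)-\int_s^th.$$

By (3), $P$ and $Q$ are not both positive. Hence

$$\int_s^th\ge(t-s)\min\{h(s),h(t)\}.\tag{4}$$

*First step: $h$ has bounded variation.* Fix $c\in\mathbb R$, and put $E=\{s\in D:h(s)>c\}$ and $H(s)=\int_0^s(h-c)$. By (4), $H$ is nondecreasing on $\overline E$. It is nonincreasing on every interval disjoint from $E$, so it is constant on every gap between points of $\overline E$. Thus $H$ is nondecreasing on $[\inf E,\sup E]$.

It follows that $h(u)\ge\min\{h(s),h(t)\}$ whenever $s<u<t$ lie in $D$. Along any finite increasing sequence in $D$, the function $h$ therefore first rises and then falls, so its variation on $D$ is at most $4\|h\|_\infty$. We replace $h$ by its right-continuous representative, which has bounded variation.

*Second step: a correction.* Choose points of differentiability $\alpha<\beta$ in $(0,1)$ with $\kappa:=h(\beta)-h(\alpha)\ne0$. For small $\tau\in\mathbb R$, let $\chi_\tau$ be the identity outside $[\alpha,\beta]$, equal to $s+\tau$ on $[\alpha+2|\tau|,\beta-2|\tau|]$, and affine on the two remaining intervals.

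We have $I(\chi_\tau)=\int h\,((\chi_\tau^{-1})'-1)$. The last factor is bounded by $1$ and supported within $3|\tau|$ of $\alpha$ and $\beta$, where its integrals are $-\tau$ and $\tau$. The same computation applies to the inverse. So, for a constant $C_1$,

$$I(\chi_\tau)\ge\kappa\tau-C_1\tau^2,\qquad I(\chi_\tau^{-1})\ge-\kappa\tau-C_1\tau^2.$$

Let $\rho$ be a smooth probability density with compact support in $(0,\alpha)$, and let $\epsilon>0$ be small. Take $s\in\operatorname{supp}\rho$ with $s,s+\epsilon\in D$, and write $P,Q$ for the values at $(s,s+\epsilon)$. Define $\tau$ by

$$\kappa\tau=-P+A(P^2+\epsilon^3),\qquad A=1+4C_1/\kappa^2.$$

Since $|P|\le2\epsilon\|h\|_\infty$, we have $C_1\tau^2\le(A-1)(P^2+\epsilon^3)$ for small $\epsilon$, uniformly in $s$. Thus $P+I(\chi_\tau)>0$.

The maps $\psi_d$ and $\chi_\tau$ move disjoint intervals, so $I$ is additive on their composition. Applying (3) to it and letting $d\to0$, we get

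$$\omega_1(\epsilon/2)\le-(P+Q)+2A(P^2+\epsilon^3).\tag{5}$$

*Third step: averaging.* Integrate (5) against $\rho(s)\,ds$. Since $|P|\le\epsilon\operatorname{Var}(h;[s,s+\epsilon])$, we have $\int P^2\rho=O(\epsilon^3)$. By the error formula of the trapezoidal rule,

$$\int(P+Q)\rho=\int h(u)\Big[\epsilon\big(\rho(u)+\rho(u-\epsilon)\big)-2\int_{u-\epsilon}^u\rho\Big]du=O(\epsilon^3).$$

This proves the lemma. □

*Proof of Theorem 3.1.* Suppose that $K$ contains an infinite chain. Dividing $T$ and $\omega$ by $L$ and translating $K$, we may assume that $L=1$ and $b=0$.

*Step 1: two consequences of (1).* Put $c=\langle Ta,b-a\rangle\in(0,2]$ and $\gamma=\omega(c/2)$. If $x\in K$ and $\|x\|\le c/2$, then $\langle Ta,x-a\rangle\ge c/2$. Hence $\|x-a\|\ge c/2$, and (1) gives $\langle Tx,x-a\rangle\ge\gamma$.

The set $C=\frac c8K$ lies in $K$ and in the ball of radius $c/4$. By homothety it contains an infinite $\theta$-chain $(z_n,\ell_n)$ for some $\theta>0$. For $x\in C$ and $0\le r\le c/8$ put

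$$x^r=(1-r)x+ra,\qquad T_rx=T(x^r).$$

Then $\|x^r\|\le c/2$. The following hold for $x,y\in C$.

(a) If $\langle T_rx,y-x\rangle>0$, then $\langle T_ry,y-x\rangle\ge\omega(\|x-y\|/2)$.

(b) For every $\delta>0$ there are $r\in(0,c/8]$ and $\eta>0$ such that

$$|\langle T_rx,y-x\rangle|+|\langle T_0y,y-x\rangle|\ge\eta\quad\text{whenever }\|x-y\|\ge\delta.$$

Assertion (a) is (1) for the pair $x^r,y^r$. For (b), choose $r$ with $4r\le\min\{\delta,\omega(\delta/2)\}$. Since $x-x^r=\frac r{1-r}(x^r-a)$, we have

$$\langle T_rx,y-x^r\rangle\ge\langle T_rx,y-x\rangle+r\gamma.$$

If $|\langle T_rx,y-x\rangle|<r\gamma$, then (1) gives $\langle Ty,y-x^r\rangle\ge\omega(\delta/2)$, and hence $\langle Ty,y-x\rangle\ge\omega(\delta/2)/2$. This proves (b).

Let $r_0$ be the value of $r$ given by (b) for $\delta=\theta/8$. For a set $A\subset\mathbb N$ with $N$ elements put $x_A=\frac1N\sum_{n\in A}z_n$. By Theorem 2.3 we may pass to a subchain along which the following limits exist as the smallest index tends to infinity:

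- $|||\sum t_ie_i|||=\lim\|\sum t_iz_{n_i}\|$, where $n_1<n_2<\cdots$ and $t$ is finitely supported;
- $g^r_{N,j}=\lim\langle T_rx_A,z_n\rangle$ for $r\in\{0,r_0\}$, where $|A|=N$, $n\notin A$, and exactly $j$ elements of $A$ are smaller than $n$;
- $\alpha_-=\lim\ell_n(z_i)$ over $i<n$, and $\alpha_+=\lim\ell_n(z_i)$ over $i>n$.

The first limit is a seminorm that is unchanged when zeros are inserted in $t$. Also $\alpha_+-\alpha_-\ge\theta$.

*Step 2: $\inf\{|||\sum t_ie_i|||:\sum|t_i|=1\}=0$.* Otherwise there is $\delta>0$ such that $C$ contains arbitrarily large finite families $(p_i)$ with $\|\sum t_ip_i\|\ge\delta\sum|t_i|$ for all $t$. Take $r,\eta$ from (b) for this $\delta$.

Fix an integer $s>8/\eta$ and a finite $4$-regular graph of girth greater than $2s+3$. Let $\pi_j(v)$ be the uniform distribution on the sphere of radius $j$ about a vertex $v$, and put $\nu_v=\frac1s\sum_{j=1}^s\pi_j(v)$.

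If $v'$ is a uniformly chosen neighbour of $v$, then $\mathbb E\pi_j(v')=\frac34\pi_{j+1}(v)+\frac14\pi_{j-1}(v)$. Moreover, $\nu_v$ and $\nu_{v'}$ give masses $\frac34$ and $\frac14$ to the set of vertices closer to $v$ than to $v'$. Therefore

$$\|\mathbb E\nu_{v'}-\nu_v\|_1\le2/s,\qquad\|\nu_{v'}-\nu_v\|_1\ge1.$$

Choose a family $(p_{i,u})$ as above, indexed by $1\le i\le s^2$ and the vertices $u$. Let $(v_i,v_i')$ be independent uniformly chosen oriented edges, and put

$$x=s^{-2}\sum_{i,u}\nu_{v_i}(u)p_{i,u},\qquad y=s^{-2}\sum_{i,u}\nu_{v_i'}(u)p_{i,u}.$$

Then $x,y\in C$ and $\|x-y\|\ge\delta$. Given $(v_i)$, the number $\langle T_rx,y-x\rangle$ is an average of $s^2$ independent variables bounded by $2$, whose means are at most $2/s$ in absolute value. So $\mathbb E|\langle T_rx,y-x\rangle|\le4/s$. By symmetry, $\mathbb E|\langle T_0y,y-x\rangle|\le4/s$. This contradicts (b).

*Step 3: interlacing differences are small.* Put $d_i=e_{2i}-e_{2i-1}$ and

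$$s_N=\max_{\epsilon_i=\pm1}\Big|\Big|\Big|\sum_{i\le N}\epsilon_id_i\Big|\Big|\Big|.$$

We claim that $s_N/N\to0$. Given $\zeta>0$, Step 2 provides $t_1,\ldots,t_n$ with $\sum|t_i|=1$ and $|||\sum t_ie_i|||<\zeta$. For any signs and any $j\ge0$, the vector $\sum_i\epsilon_{i+j}|t_i|d_{i+j}$ is the difference of two copies of $\sum t_ie_i$ with zeros inserted. Its seminorm is thus less than $2\zeta$. Summing over $0\le j<N$ gives $\sum_{i\le N}\epsilon_id_i$, up to errors of size at most $1$ in at most $2n$ coefficients. Hence $s_N\le2\zeta N+4n$, which proves the claim.

*Step 4: passage to one variable.* Fix $r\in\{0,r_0\}$ and write $g_j=g^r_{N,j}$. Testing $T_rx_A$ on points with indices just before and just after each element of $A$ gives

$$\sum_{j=1}^N|g_j-g_{j-1}|\le s_N.\tag{6}$$

If $A$ consists of even integers, comparing $x_A$ with $x_{A+1}$ gives

$$\limsup_{\min A\to\infty}\Big|\langle T_rx_A,x_A\rangle-\frac1N\sum_{j=1}^Ng_j\Big|\le\frac{s_N}N.\tag{7}$$

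Let $h_N^r=g_j$ on $(\frac{j-1}N,\frac jN]$. Along a subsequence of values of $N$, the functions $h_N^r$ converge weak* in $L^\infty$ to some $h^r$, for both values of $r$.

Fix $\psi\in\mathcal G$. Choose disjoint sets $A=\{a_1<\dots<a_N\}$ and $B=\{b_1<\dots<b_N\}$ of even integers, arranged in the same order as the numbers $i/N$ and $\psi(j/N)$. Ties are broken arbitrarily. The number $n(j)$ of elements of $A$ below $b_j$ is $N\psi(j/N)+O(1)$. Since $\psi$ is bi-Lipschitz, (6) yields

$$\frac1N\sum_jg_{n(j)}=\int_0^1h^r_N\circ\psi+O(s_N/N),$$

with a constant depending only on $\psi$. Also $\int h_N^r\circ\psi=\int h_N^r\,(\psi^{-1})'\to\int h^r\circ\psi$. The same holds with $A,B$ exchanged and $\psi$ replaced by $\psi^{-1}$.

For each $N$ take $A$ and $B$ sufficiently far out. By (7), as $N\to\infty$ along the subsequence,

$$\langle T_rx_A,x_B-x_A\rangle\to I_{h^r}(\psi),\qquad\langle T_rx_B,x_A-x_B\rangle\to I_{h^r}(\psi^{-1}).\tag{8}$$

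For odd $n$, the difference $\ell_n(x_B)-\ell_n(x_A)$ is, up to $o(1)$, equal to $\alpha_+-\alpha_-$ times the difference of the proportions of $A$ and of $B$ lying below $n$. The largest absolute difference of these proportions tends to $|\psi|$. Therefore

$$\liminf\|x_A-x_B\|\ge\theta|\psi|.\tag{9}$$

By (a), (8) and (9), both $h^0$ and $h^{r_0}$ satisfy (3) with $\omega_1(t)=\omega(\theta t/4)$. By (b), applied with some $\psi$ such that $|\psi|=1/4$, they are not both constant. Lemma 3.2 now gives $\omega(t)=O(t^3)$, contrary to $(\mathbb H_4)$. □

The theorem has a version that is uniform over all spaces.

**Corollary 3.3.** *Assume $(\mathbb H_4)$ and let $L,c,\theta>0$. There is an integer $J=J(\omega,L,c,\theta)$ with the following property. If $(X,K,T)$ satisfies $(\mathbb H_0)$ and $(\mathbb H_1)$, and $\langle Ta,b-a\rangle\ge c$ for some $a,b\in K$, then $K$ contains no $\theta$-chain of length $J$.*

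*Proof.* Suppose that $(X_n,K_n,T_n,a_n,b_n)$ is a counterexample with a chain of length $n$, translated so that $0\in K_n$. Let $X$ be the ultraproduct of the $X_n$ along a free ultrafilter $\mathcal U$. Let $K$ be the convex set of classes of sequences $(x_n)$ with $x_n\in K_n$.

Fix one such representative for each $x\in K$, taking $(a_n)$ for its own class $a$. Define $\langle Tx,w\rangle=\lim_{\mathcal U}\langle T_nx_n,w_n\rangle$. Then $(\mathbb H_0)$ holds, and (1) holds with the modulus $\omega(\cdot/2)$. If $b$ is the class of $(b_n)$, then $\langle Ta,b-a\rangle\ge c$. The ultralimits of the points and of the affine functions form an infinite $\theta$-chain in $K$. This contradicts Theorem 3.1. □

## 4. Minty solutions and a method that does not use the norm

### 4.1. Existence and a strong Minty inequality

**Proposition 4.1.** *Under $(\mathbb H_0)$, $(\mathbb H_1)$ and $(\mathbb H_4)$, the set $M(T,K)$ is nonempty.*

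*Proof.* If $\langle Ty,x-y\rangle\le0$ for all $x,y\in K$, then $M(T,K)=K$. Otherwise $K$ is weakly compact, by Theorems 3.1 and 2.2.

The sets $F(y)=\{x\in K:\langle Ty,x-y\rangle\le0\}$ are weakly closed. Suppose that a convex combination $x$ of $y_1,\dots,y_n$ lies in no $F(y_i)$. Then (1) gives $\langle Tx,x-y_i\rangle>0$ for all $i$, which is impossible. Ky Fan's lemma now shows that $\bigcap_yF(y)=M(T,K)$ is nonempty. □

Write $d(x)=\operatorname{dist}(x,M(T,K))$. This function is convex.

**Lemma 4.2.** *Assume $(\mathbb H_0)$ and $(\mathbb H_1)$, and let $\bar x\in M(T,K)$. Then:*

(i) $\langle Tx,x-\bar x\rangle\ge\omega(d(x)/2)$ *for every $x\in K$;*

(ii) *if $x\in K$ and $d(x)>\varepsilon$, then $\langle Tz,x-z\rangle\ge\frac\varepsilon4\,\omega(\varepsilon/4)$ for some $z\in K$.*

*Proof.* (i) We may assume that $d(x)>0$. Let $w=x+t(\bar x-x)$, where $t\in(0,1)$ is such that $\|w-x\|=\frac34d(x)$. Since $w\notin M(T,K)$, there is $y\in K$ with $\langle Ty,w-y\rangle>0$.

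Put $z=(1-s)w+sy$ with $s\in(0,1)$. Then $\langle Ty,z-y\rangle>0$, so (1) gives $\langle Tz,z-y\rangle>0$, that is, $\langle Tz,w-z\rangle>0$. As $\langle Tz,\bar x-z\rangle\le0$, it follows that $\langle Tz,x-z\rangle>0$. By (1) again, $\langle Tx,x-z\rangle\ge\omega(d(x)/2)$ for small $s$. Letting $s\to0$ gives $t\langle Tx,x-\bar x\rangle\ge\omega(d(x)/2)$, which implies (i).

(ii) Take $z\in[x,\bar x]$ with $\|x-z\|=\varepsilon/2$. Then $d(z)\ge\varepsilon/2$, and $x-z=\lambda(z-\bar x)$ with $\lambda\ge\varepsilon/4$. Apply (i) at $z$. □

### 4.2. The method

Put

$$\eta=\frac\varepsilon8\,\omega(\varepsilon/4),\qquad J=J(\omega,L,2\eta,\eta/L),\qquad n_j=\big\lceil2L^2\eta^{-2}\log(j+1)\big\rceil.$$

Choose $z_1\in K$. For $j=1,\dots,J-1$, perform the following stage.

1. For $t=1,\dots,n_j$, evaluate $T$ at $x_t=\sum_{i\le j}p_{t,i}z_i$, where $p_t$ is given by Lemma 2.4 with $c_{t,i}=\langle Tx_t,z_i\rangle$ and $B=2L$. Form the affine function
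$$A_j(y)=\frac1{n_j}\sum_t\langle Tx_t,x_t-y\rangle.$$
2. If some $z\in K$ satisfies $A_i(z)\ge2\eta$ for all $i\le j$, put $z_{j+1}=z$.
3. Otherwise, separation in $\mathbb R^j$ provides a convex combination of $A_1,\dots,A_j$ that is at most $2\eta$ on $K$. Write it as $\sum_x\lambda_x\langle Tx,x-\cdot\rangle$, where $x$ runs over the points evaluated so far. Stop and return $\hat x=\sum_x\lambda_xx$.

If all the stages are completed, return $z_1$.

**Theorem 4.3.** *Under $(\mathbb H_0)$, $(\mathbb H_1)$ and $(\mathbb H_4)$, the method succeeds after at most $Jn_J$ evaluations. In particular $\mathcal N_1(\omega,L,\varepsilon)<\infty$.*

*Proof.* By Proposition 4.1 there is $\bar x\in M(T,K)$. Suppose first that the method stops in step 3. By Lemma 4.2(i),

$$\sum_x\lambda_x\,\omega(d(x)/2)\le\sum_x\lambda_x\langle Tx,x-\bar x\rangle\le2\eta.$$

The points with $d(x)>\varepsilon/2$ therefore have total weight at most $2\eta/\omega(\varepsilon/4)=\varepsilon/4$. Since $d$ is convex and at most $2$ on $K$, we get $d(\hat x)\le\varepsilon$.

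Suppose next that all the stages are completed. Lemma 2.4 gives $A_j(z_i)\le\eta$ for $i\le j$, and step 2 gives $A_j(z_i)\ge2\eta$ for $i>j$. So the points $z_i$ and the functions $(A_j-\eta)/L$ form an $(\eta/L)$-chain of length $J$. By Corollary 3.3, $\langle Ta,b-a\rangle<2\eta$ for all $a,b\in K$. By Lemma 4.2(ii), $d\le\varepsilon$ on all of $K$. □

## 5. Lower complexity bounds

Let $m=2^k$ with $k\ge2$. The *nodes* are the words over $\{0,1\}$ of length at most $m$, and the *leaves* are the words of length $m$. We write $|u|$ for the length of $u$. Let $X_m$ be the space of real functions on the leaves and $K_m$ its probability simplex. For $x\in X_m$, let $x_u$ be the sum of $x$ over the leaves that begin with $u$.

### 5.1. Hiding a leaf

**Proposition 5.1.** *Give $X_m$ a norm such that $\max_u|x_u|\le\|x\|$ and $\operatorname{diam}K_m\le2$. Let $T_0:K_m\to X_m^*$ be continuous, $\omega$-strongly monotone and bounded by $\Lambda$. Then there is a finite family of operators satisfying $(\mathbb H_0)$ with $L=33\Lambda$ and $(\mathbb H_2)$, with the following property. Every randomized method with at most $(m-3)/(2k+9)$ evaluations succeeds at accuracy $1/4$ with probability at most $1/2$ on some member of the family.*

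*Proof.* Let $\sigma$ be a leaf, $\sigma^j$ its prefix of length $j$, and $\bar\sigma^j$ the sibling of that prefix. Put $a_j(x)=x_{\bar\sigma^j}-x_{\sigma^j}$ and $\tau=1/(8m)$. Let $U_1,\dots,U_m$ be independent and uniform on $[0,\tau/2]$, and define

$$g_{\sigma,n}(x)=\mathbb E\max_{1\le j\le n}\big(a_j(x)-j\tau+U_j\big),\qquad T_\sigma=T_0+16\Lambda\nabla g_{\sigma,m}.$$

The function $g_{\sigma,n}$ is convex and $C^1$, and it depends on $\sigma$ only through $\sigma^n$. Its gradient is $\sum_jp_ja_j$, where $p_j$ is the probability that $j$ attains the maximum. The gradient thus has norm at most $2$, and $T_\sigma$ satisfies the stated assumptions.

By continuity and strict monotonicity, $M(T_\sigma,K_m)$ is a single point $\bar x$, which solves the variational inequality. Testing that inequality with the unit mass $\delta_\sigma$ gives

$$0\le2\Lambda+16\Lambda\big(g_{\sigma,m}(\delta_\sigma)-g_{\sigma,m}(\bar x)\big).$$

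Here $g_{\sigma,m}(\delta_\sigma)\le-1$ and $g_{\sigma,m}(\bar x)\ge-\bar x_\sigma-\frac18$. Hence $\bar x_\sigma\ge\frac34$, and a successful output must satisfy $\hat x_\sigma\ge\frac12$.

Choose $\sigma$ uniformly at random, and fix the random choices of the method. Put $b=2k+9$ and let $N\le(m-3)/b$ be the number of evaluations. Consider the modified run in which the $t$-th query is answered with $g_{\sigma,tb}$ in place of $g_{\sigma,m}$. Its $t$-th query $x^{(t)}$ depends only on $\sigma^{(t-1)b}$. By Markov's inequality,

$$\mathbb P\big(x^{(t)}_{\sigma^{tb-1}}>\tau/8\big)\le64m\cdot2^{-(b-1)}=\frac1{4m}.$$

Outside this event, $|a_j(x^{(t)})|\le\tau/8$ for all $j\ge tb$. Then no index $j>tb$ can attain the maximum, because it is beaten by $j=tb$. In that case the modified answer is the true answer. So the two runs coincide with probability at least $3/4$.

The output of the modified run depends only on $\sigma^{m-3}$. Thus $\mathbb E\hat x_\sigma\le1/8$ and $\mathbb P(\hat x_\sigma\ge\frac12)\le1/4$. The true run therefore succeeds with probability at most $1/2$. Averaging over the random choices of the method completes the proof. □

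### 5.2. A strongly monotone operator on a deep tree

It remains to find an operator $T_0$ whose bound is much smaller than the depth $m$.

**Theorem 5.2.** *Give $X_m$ the norm*

$$\|x\|=\max_{0\le j\le m}\Big(\sum_{|u|=j}x_u^2\Big)^{1/2}.$$

*There is a continuous operator $T_0:K_m\to X_m^*$ such that, for all $x,y\in K_m$,*

$$\langle T_0x-T_0y,x-y\rangle\ge\|x-y\|^2,\qquad\|T_0x\|\le2(k+1)^2(2k+3).$$

*Consequently, for $\omega(t)=t^2$ and all large $L$, we have $\mathcal N_2(\omega,L,\frac14)\ge2^{L^{1/3}/6}$. The same bound holds for randomized methods that succeed with probability greater than $1/2$.*

*Proof.* For $h\in\{1,2,4,\dots,m\}$, let $V_h$ be the set of nodes whose length is a multiple of $h$. For $u\in V_h$, let $C(u)$ be the set of its descendants of length $|u|+h$, which is empty if $u$ is a leaf. Define

$$R_u(x)=\Big(\sum_{v\in C(u)}x_v^2\Big)^{1/2},\qquad\langle S_hx,w\rangle=\sum_{u\in V_h}\big(x_u-R_u(x)\big)w_u,$$

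and put $T_0=2(k+1)\sum_hS_h$.

*Strong monotonicity.* Let $w=x-y$ and $q_j=(\sum_{|u|=j}w_u^2)^{1/2}$, so that $q_0=0$. We have $|R_u(x)-R_u(y)|\le R_u(w)$ and $\sum_{|u|=ih}R_u(w)^2=q_{(i+1)h}^2$. The Cauchy–Schwarz inequality on each level gives

$$\langle S_hx-S_hy,w\rangle\ge\sum_{i=0}^{m/h}q_{ih}^2-\sum_{i=0}^{m/h-1}q_{ih}\,q_{(i+1)h}\ge\frac12\sum_{i=0}^{m/h-1}\big(q_{(i+1)h}-q_{ih}\big)^2.$$

By binary expansion, every interval $[0,j]$ is a union of at most $k+1$ consecutive intervals $[ih,(i+1)h]$ with distinct $h$. Hence

$$q_j^2\le(k+1)\sum_h\sum_i\big(q_{(i+1)h}-q_{ih}\big)^2\le\langle T_0x-T_0y,w\rangle.$$

Taking the maximum over $j$ gives the first inequality.

*Boundedness.* Fix $h$ and $x\in K_m$. The coefficients $c_u=x_u-R_u(x)$ lie in $[0,x_u]$. Call $u$ *light* if $x_u\le m^{-2}$, and *heavy* otherwise.

On each level the light nodes satisfy $\sum x_u^2\le m^{-2}$. Their total contribution to $|\langle S_hx,w\rangle|$ is therefore at most $\frac{m+1}m\|w\|\le2\|w\|$.

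For each $u\in V_h$ that is not a leaf, choose $u'\in C(u)$ of largest mass. Then $c_u\le x_u-x_{u'}$, which is the mass of the leaves below $u$ but not below $u'$. Follow the path from the root to a fixed leaf. Each time it passes from a node $u\in V_h$ to a node of $C(u)$ other than $u'$, the mass is at least halved. This happens at no more than $2k$ heavy nodes, since $m^{-2}=2^{-2k}$.

Summing over the leaves with weights $x$, we see that the heavy nodes other than leaves have $\sum c_u\le2k$. The leaves add at most $1$. Since $|w_u|\le\|w\|$, we obtain $\|S_hx\|\le2k+3$. The second inequality follows.

*Complexity.* Proposition 5.1 applies with $33\Lambda\le132(k+2)^3$. Given a large $L$, take $k=\lfloor(L/132)^{1/3}\rfloor-2$. As $132^{1/3}<6$, we have $(2^k-3)/(2k+9)\ge2^{L^{1/3}/6}$ for all large $L$. □

**Remark 5.3.** This example also bears on the question raised in [1]. Let $g:K_m\to\mathbb R$ be $\varphi$-quasiconvex with $\varphi(x,y)=\|x-y\|^2$, so that

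$$g\big(\tfrac{x+y}2\big)\le\max\{g(x),g(y)\}-\tfrac14\|x-y\|^2.$$

The uniform distribution below a node is the midpoint of the uniform distributions below its two children, and these are at distance at least $\sqrt2$. So $g$ increases by at least $1/2$ at every step of some branch, and its oscillation is at least $2^{k-1}$. The operator $T_0$ has the same modulus and is bounded by $O(k^3)$. Any passage from $\varphi$-monotone operators to $\varphi$-quasiconvex functions that is valid in all norms must therefore lose a superpolynomial factor.

### 5.3. The cubic modulus

**Theorem 5.4.** *If $(\mathbb H_4)$ fails, there is $L$ such that $\mathcal N_2(\omega,L,\frac14)=\infty$. The same holds for randomized methods that succeed with probability greater than $1/2$.*

*Proof.* Number the leaves $1,\dots,n$ in lexicographic order. Use the norm $\|x\|=\max_{i\le j}|x_i+\dots+x_j|$. It dominates every $|x_u|$, and $\operatorname{diam}K_m\le1$. Put $F_0(x)=0$, $F_i(x)=x_1+\dots+x_i$ and $G_i=F_i+F_{i+1}$. Define

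$$\langle Sx,w\rangle=\sum_{i=1}^{n-1}\big(G_i(x)^2-G_{i-1}(x)^2\big)F_i(w).$$

For $x\in K_m$ the numbers $G_i(x)$ are nondecreasing and lie in $[0,2]$. Hence $\|Sx\|\le4$.

Let $x,y\in K_m$ and $D_i=F_i(x-y)$, so that $D_0=D_n=0$. Two summations by parts give

$$\langle Sx-Sy,x-y\rangle=\sum_{i=0}^{n-1}G_i(x+y)\,(D_i^2-D_{i+1}^2)=\sum_{i=1}^n(x_i+y_i)(D_{i-1}^2+D_i^2).$$

Since $x_i+y_i\ge|D_i-D_{i-1}|$, the last sum is at least

$$\frac23\sum_i|D_i^3-D_{i-1}^3|\ge\frac43\max_i|D_i|^3\ge\frac16\|x-y\|^3.$$

If $(\mathbb H_4)$ fails, then $\omega(t)\le C_0t^3$ on $[0,1]$ for some $C_0$. Proposition 5.1 applies to $T_0=6C_0S$ with $\Lambda=24C_0$, for every $m$. Letting $m\to\infty$ proves the theorem. □

## 6. Convex programs and equilibrium problems

The next estimate is the standard one for regularized leader methods [15, 19]. We include it to complete the comparison in (B).

**Proposition 6.1.** *$\mathcal N_3(L,\varepsilon)\le\lceil8L^3/\varepsilon^4\rceil$.*

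*Proof.* Fix $X$ and $K$ admitting an operator that satisfies $(\mathbb H_0)$ and $(\mathbb H_3)$. Let $g_0$ be the function associated with one such operator. It is strongly convex and $L$-Lipschitz, so its oscillation on $K$ is at most $2L$. Strongly convex Lipschitz functions attain their minimum on $K$, because minimizing sequences are Cauchy.

Put $N=\lceil8L^3/\varepsilon^4\rceil$ and $\lambda=\sqrt{2/(NL)}$. Given the unknown operator $T$, let $x_t$ minimize $g_0+\lambda\sum_{s<t}\langle Tx_s,\cdot\rangle$ on $K$. Strong convexity gives $\|x_t-x_{t+1}\|\le\lambda L$. Induction on $N$ gives

$$\lambda\sum_{t\le N}\langle Tx_t,x_{t+1}-y\rangle\le g_0(y)-g_0(x_1)\qquad\forall y\in K.$$

Hence

$$\frac1N\sum_t\langle Tx_t,x_t-y\rangle\le\frac{2L}{\lambda N}+\lambda L^2\le\varepsilon^2.$$

The minimizer $\bar x$ of the function associated with $T$ satisfies $\langle Tx,x-\bar x\rangle\ge\|x-\bar x\|^2$ on $K$. So $\bar x\in M(T,K)$, and the average of the $x_t$ is within $\varepsilon$ of it. □

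We turn to the equilibrium problem $EP(f,K)$ of finding $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. Let $f:K\times X\to\mathbb R$ satisfy $f(x,x)=0$, and assume that each $f(x,\cdot)$ is $L$-Lipschitz, quasiconvex and semistrictly quasiconvex on $X$.

The set $S_x=\{y:f(x,y)<0\}$ is open and convex, and it does not contain $x$. A *normal oracle* returns $Tx=0$ if $S_x$ is empty. Otherwise it returns a functional $Tx$ of norm $L$ with $\langle Tx,y-x\rangle<0$ on $S_x$.

**Corollary 6.2.** *Let $\operatorname{diam}K\le2$ and assume $(\mathbb H_4)$. Let $f$ be as above and suppose that, for all $x,y\in K$,*

$$f(x,y)>0\ \Longrightarrow\ f(y,x)\le-\omega(\|x-y\|).$$

*Then the set $M(f,K)=\{x\in K:f(y,x)\le0\ \forall y\in K\}$ is nonempty. A point within $\varepsilon$ of it is found with a number of calls to a normal oracle that is bounded in terms of $\omega,L,\varepsilon$ only. If $f$ has the global upper sign property, every point of $M(f,K)$ solves $EP(f,K)$.*

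*Proof.* If $f(x,y)<0$, the open ball about $y$ of radius $|f(x,y)|/L$ lies in $S_x$. Hence $\langle Tx,y-x\rangle\le f(x,y)$.

If $\langle Tx,y-x\rangle>0$, then $S_x\neq\emptyset$ and $y\notin\overline{S_x}$. Semistrict quasiconvexity then forces $f(x,y)>0$. These two facts show that $T$ satisfies $(\mathbb H_0)$ and $(\mathbb H_1)$.

We claim that $M(T,K)\subset M(f,K)$. Suppose that $f(y,x)>0$ with $x,y\in K$. Take $z$ strictly between $y$ and $x$ with $f(y,z)>0$. Then $f(z,y)<0$, so $\langle Tz,y-z\rangle<0$ and $\langle Tz,x-z\rangle>0$. Thus $x\notin M(T,K)$, which proves the claim.

Proposition 4.1 and Theorem 4.3 now give the first two assertions. For the last one, recall that the global upper sign property at $x$ means the following [1]: for $y\in K$, if $f((1-t)x+ty,x)\le0$ for all $t\in(0,1)$, then $f(x,y)\ge0$. Its premise holds at every point of $M(f,K)$. □

## 7. Conclusion

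For bounded operators on bounded closed convex sets, $\omega$-strong quasimonotonicity guarantees a number of evaluations independent of the norm and of the dimension exactly when $\omega(t)$ is not $O(t^3)$. For the quadratic modulus this number is superpolynomial in the condition number, already for continuous strongly monotone operators, while it is polynomial for strongly convex minimization.

The two bounds in (B) do not match. The upper bound comes from an ultraproduct and is not explicit, and the hard instances have dimension $2^{2^k}$ for $L$ of order $k^3$. The exact growth of $\mathcal N_2$ in $L$ is left open.

## References

[1] M. Ait Mansour, R.-A. Elakri, M. Laghdir: *Equilibrium and quasi-equilibrium problems under φ-quasimonotonicity and φ-quasiconvexity. Existence, stability and applications*, Minimax Theory Appl. 2 (2017) 175–229.

[2] N. Alon, R. Livni, M. Malliaris, S. Moran: *Private PAC learning implies finite Littlestone dimension*, Proc. 51st ACM STOC (2019) 852–860.

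[3] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson: *Online learning and solving infinite games with an ERM oracle*, Proc. COLT (2023).

[4] K. Ball: *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal. 2 (1992) 137–172.

[5] N. X. D. Bao, N. M. Nam: *First-order characterizations of strong quasiconvexity and a quasimonotonicity gap*, arXiv:2511.11384.

[6] A. Brunel, L. Sucheston: *On B-convex Banach spaces*, Math. Systems Theory 7 (1974) 294–299.

[7] N. Cesa-Bianchi, G. Lugosi: *Prediction, Learning, and Games*, Cambridge University Press (2006).

[8] P. Erdős, H. Sachs: *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg 12 (1963) 251–257.

[9] K. Fan: *A generalization of Tychonoff's fixed point theorem*, Math. Ann. 142 (1961) 305–310.

[10] C. Guzmán, A. Nemirovski: *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015) 1–14.

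[11] R. C. James: *Weak compactness and reflexivity*, Israel J. Math. 2 (1964) 101–119.

[12] D. S. Kim, P. T. Vuong, P. D. Khanh: *Qualitative properties of strongly pseudomonotone variational inequalities*, Optim. Lett. 10 (2016) 1669–1679.

[13] A. Nemirovski: *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. 15 (2004) 229–251.

[14] A. Nemirovski, S. Onn, U. G. Rothblum: *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010) 52–78.

[15] A. Nemirovski, D. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[16] Y. Nesterov, L. Scrimali: *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. 31 (2011) 1383–1396.

[17] OpenAI: *Nontrivial Markov type forces superreflexivity*, preprint (2026), github.com/openai/math.

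[18] D. D. Sleator, R. E. Tarjan: *A data structure for dynamic trees*, J. Comput. System Sci. 26 (1983) 362–391.

[19] N. Srebro, K. Sridharan, A. Tewari: *On the universality of online mirror descent*, Adv. Neural Inf. Process. Syst. 24 (2011).
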